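# Optimal Rates for Learning over Arbitrary Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax rate of least-squares regression over an arbitrary compact convex class of bounded Hilbert-valued functions, for any given marginal distribution. When the output space is infinite dimensional, neither metric entropy nor effective dimension determines this rate. For outputs with bounded conditional second moment, we show that it solves a new entropy equation, in which the radius of a set of functions is replaced by the Gaussian width of their values. The result rests on a general theorem. For every bounded loss and every convex dominated family of distributions, the classical mutual information lower bound is attained up to factors that are doubly logarithmic in the size of a net of the hypothesis space. An example shows that a doubly logarithmic factor is unavoidable.

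*Key words and phrases:* Learning theory, Optimal rates, Vector-valued regression, Metric entropy, Fano's inequality.

## 1. Introduction

This paper asks which quantity determines the optimal rate of a learning problem. We are mainly concerned with regression, where the outputs lie in a Hilbert space $Y$ and the regression function is known to belong to a convex class.

For real outputs the answer is classical. The optimal squared error $\varepsilon^2$, with $\ell$ examples and noise level $\sigma$, is found by equating the local metric entropy at scale $\varepsilon$ to $\ell\varepsilon^2/\sigma^2$ (see [**14**], [**2**], [**23**], [**5**], [**17**]). Caponnetto and De Vito [**3**] recovered rates of this kind for regularized least squares by means of the *effective dimension*. Their upper bound holds for every separable Hilbert space $Y$, but their lower bound requires $\dim Y<\infty$.

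That restriction is essential. Take a constant operator-valued kernel with eigenvalues $n^{-b}$. The hypothesis space consists of constant functions, and the sample mean attains the rate $1/\ell$. Yet the effective dimension and the entropy are those of a nonparametric problem. The reason is that noise of bounded variance cannot mask many output directions at once.

Matching or nearly matching bounds are now known for particular classes. These include kernels that are a scalar kernel times the identity [**15**], some classes of Lipschitz and holomorphic operators [**1**], [**12**], and finite-dimensional linear models over spectratopes [**13**]. We know of no answer for a general convex class.

There are also results for general convex families of distributions. For a single real linear functional, two-point lower bounds are sharp [**7**], [**18**]. For general decision problems, the upper and lower bounds of [**4**] can differ by a factor of order $\log N$, where $N$ is a covering number of the decision space. In nonparametric problems this factor is a power of $\ell$, so the rate is left undetermined.

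Our first result reduces the gap from $\log N$ to $\log\log N$ for learning from independent examples. The usual lower bound, used also in [**3**], compares the information needed to name a good hypothesis with $\ell$ times the information in one example. We show that *this method gives the right exponent for every convex prior*, whatever the loss, as long as the entropy is polynomial (Theorems 1 and 2). No uniform convergence is assumed; it is known not to characterize learning in this generality [**22**].

Our second result evaluates the bound for Hilbert-valued regression (Theorem 3). We identify the least informative unbiased noise and show that the information it lets through is measured by a Gaussian width. This gives an entropy equation which is valid in every dimension and reduces to the classical one for real outputs.

Several ingredients are known. Rate–distortion lower bounds are standard [**19**], [**11**], and the chain rule is applied to a quantized target in [**6**]. The new step is to quantize the posterior again and again, halving the missing information each time. The width of a measure goes back to Fernique [**9**], and its relation to information is studied in [**21**], [**16**], [**24**]. Our noise uses the randomized truncation of [**20**].

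Section 2 recalls the learning problem. Section 3 states the assumptions and defines the complexity measures. The results are in Section 4 and their proofs in Section 5.

## 2. Learning from Examples

Let $Z$ be a measurable space and $\mathcal H$ a set of hypotheses. As in [**3**], a *prior* is a set $\mathcal P$ of probability measures on $Z$. Each $\rho\in\mathcal P$ assigns to each $f\in\mathcal H$ a risk $\mathcal E_\rho[f]$. We assume that the risk is affine in $\rho$, as the expectation of any loss is. The excess risk is
$$\mathcal L_\rho[f]=\mathcal E_\rho[f]-\inf_{g\in\mathcal H}\mathcal E_\rho[g].$$
A learning algorithm, possibly randomized, maps a training set $\mathbf z=(z_1,\dots,z_\ell)$ to a hypothesis $f_{\mathbf z}\in\mathcal H$. The minimax risk is
$$M_\ell=\inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal P}\ \mathbb E_{\mathbf z\sim\rho^\ell}\,\mathcal L_\rho[f_{\mathbf z}].$$

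In regression, $Z=X\times Y$, where $X$ is a Polish space and $Y$ a separable Hilbert space, and
$$\mathcal E_\rho[f]=\int\|f(x)-y\|^2\,d\rho.$$
We write $\nu$ for the marginal on $X$, $\|\cdot\|_\nu$ for the norm of $L^2(\nu;Y)$, and $f_\rho(x)=\mathbb E[y\mid x]$. If $f_\rho\in\mathcal H$, then $\mathcal L_\rho[f]=\|f-f_\rho\|_\nu^2$.

## 3. Notations and Assumptions

We write $\mathcal K$ for the Kullback–Leibler divergence, $I$ for mutual information and $H$ for entropy, all in natural units. The letter $C$ denotes absolute constants, whose value may change from line to line.

**Hypothesis 1.** *The prior $\mathcal P$ is convex and dominated by a $\sigma$-finite measure, and $\mathcal L_\rho[f]\le B$ for all $\rho$ and $f$. For every $\varepsilon>0$ there is a set $A\subset\mathcal H$ of finite cardinality $N(\varepsilon)$ with the following property: each $f\in\mathcal H$ has an $a\in A$ such that*
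$$\mathcal E_\rho[a]\le\mathcal E_\rho[f]+\varepsilon\qquad\text{for all }\rho\in\mathcal P.$$

No convexity of $\mathcal H$ or of the loss is required, and the marginal need not be known. For instance, $\mathcal P$ may consist of all distributions on a countable space.

**Definition 1.** Let $\pi$ be a finitely supported law on $\mathcal P$. Draw $\rho\sim\pi$ and one example $z\sim\rho$, and set $I(\pi)=I(\rho;z)$. The *information bound* is
$$S_\ell=\sup_\pi\ \inf\big\{\mathbb E\,\mathcal L_\rho[V]\ :\ I(\rho;V)\le\ell\,I(\pi)\big\}.$$
Here $V$ ranges over the finitely valued random hypotheses jointly distributed with $\rho$.

This definition involves no algorithm and no training set, only the law of a single example. We turn to regression.

**Hypothesis 2.** *The marginal $\nu$ is fixed and $\mathcal H=\mathcal F$. The class $\mathcal F$ is convex, compact in $L^2(\nu;Y)$ and of positive diameter. Moreover $\|f(x)\|\le\sigma/2$ for all $f\in\mathcal F$ and $x\in X$, and $f_\rho\in\mathcal F$ for all $\rho\in\mathcal P$.*

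Estimators with values outside $\mathcal F$ are of no help, since they can be projected onto $\mathcal F$. Let $N_{\mathcal F}(r)$ be the least size of an $r$-net of $\mathcal F$ with centres in $\mathcal F$, and put
$$\Lambda_\ell=\log(3\ell)+\log\big(1+\log N_{\mathcal F}(\sigma/\ell)\big).$$
If the metric entropy grows polynomially, then $\Lambda_\ell=O(\log\ell)$.

**Definition 2.** The *packing bound* $\varphi_\ell$ is the supremum of all $\varepsilon\ge0$ for which there are $m\ge2$ and $\rho_1,\dots,\rho_m\in\mathcal P$, with average $\bar\rho$, such that
$$\|f_{\rho_i}-f_{\rho_j}\|_\nu\ge\varepsilon\quad(i\ne j),\qquad \log m\ge\frac\ell m\sum_{i=1}^m\mathcal K(\rho_i,\bar\rho).$$

Our last definition depends only on the geometry of $\mathcal F$. Let $\mu$ be a finitely supported probability measure on $Y$, and let $G$ be a standard Gaussian vector in the span of its support. Define
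$$w(\mu)=\sup\mathbb E\langle u,G\rangle,\qquad \overline w(\mu)^2=\sup\sum_b\alpha_b\,w(\mu_b)^2 .$$
The first supremum is over couplings of $u\sim\mu$ with $G$. The second is over finite convex decompositions $\mu=\sum_b\alpha_b\mu_b$.

**Definition 3.** For a finite set $\Pi\subset\mathcal F$, let $\Pi_x$ be the law of $f(x)$ when $f$ is uniform on $\Pi$, and let
$$\mathcal W(\Pi)=\int_X\overline w(\Pi_x)^2\,d\nu(x).$$
For real $n>0$, the *critical radius* $\varepsilon_n$ is the supremum of all $\varepsilon$ for which some $\varepsilon$-separated $\Pi\subset\mathcal F$, with $|\Pi|\ge2$, satisfies
$$\log|\Pi|\ \ge\ \frac n{\sigma^2}\,\mathcal W(\Pi).\tag{1}$$

The integrand is measurable, being a lower semicontinuous function of $(f(x))_{f\in\Pi}$.

*Remark 1.* If $Y=\mathbb R$, then $\overline w(\mu)^2$ is comparable to the variance of $\mu$ (Proposition 3). So $\mathcal W(\Pi)$ is comparable to the mean squared radius of $\Pi$, and (1) is the classical entropy equation. In general the width is not determined by the covariance. For the uniform law on $m$ orthonormal vectors, $\overline w^2$ is of order $\log m$. For the uniform law on $m^{-1/2}\{-1,1\}^m$, whose covariance is almost the same, it is of order $m$.

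## 4. Upper and Lower Rates

We begin with the general result.

**Theorem 1.** *Assume Hypothesis 1. For all integers $\ell,J\ge1$ and all $\varepsilon>0$, we have $S_\ell\le M_\ell$ and*
$$M_{2J\ell}\ \le\ J\,S_\ell+(J+1)\varepsilon+B\sqrt{2^{-J}\log N(\varepsilon)}.\tag{2}$$

The inequality $S_\ell\le M_\ell$ is the classical lower bound. In (2), the last term is at most $\varepsilon$ once
$$J\ge\log_2\log N(\varepsilon)+2\log_2(B/\varepsilon).$$
In particular, if $\log N(\varepsilon)$ is polynomial in $1/\varepsilon$, then for every $a\ge 0$
$$M_\ell=\ell^{-a+o(1)}\quad\Longleftrightarrow\quad S_\ell=\ell^{-a+o(1)} .$$

For regression, packings suffice.

**Theorem 2.** *Assume Hypothesis 2, and let $\mathcal P$ be convex and dominated. Then*
$$M_\ell\ge\frac{\varphi_{8\ell}^2}{16},\qquad\text{and}\qquad M_n\le C\Lambda_\ell\Big(\varphi_\ell^2+\frac{\sigma^2}\ell\Big)\quad\text{for all } n\ge C\Lambda_\ell^2\,\ell .$$

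A bound on a conditional moment of $\|y\|$ defines a convex prior. This includes an exponential moment, which for bounded regression functions is the noise condition of [**3**] up to constants. Such priors can be made dominated by unbiased rounding of the outputs (see Section 5.2).

For second moments the answer is explicit. Let $\mathcal P_\sigma(\mathcal F)$ be the set of all $\rho$ with marginal $\nu$ such that $f_\rho\in\mathcal F$ and $\mathbb E[\|y\|^2\mid x]\le\sigma^2$ almost surely.

**Theorem 3.** *Assume Hypothesis 2 with $\mathcal P=\mathcal P_\sigma(\mathcal F)$. For every $\ell\ge\max\{2,\sigma^2/\operatorname{diam}(\mathcal F)^2\}$,*
$$\frac{\varepsilon_\ell^2}{C\log^2\ell}\ \le\ M_\ell\ \le\ C\Lambda_\ell^3\,\varepsilon_\ell^2 .$$
*The lower bound also holds when the inputs $x_1,\dots,x_\ell$ are arbitrarily dependent, each with law $\nu$, and the outputs are conditionally independent given the inputs.*

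The constants do not depend on $X$, $\nu$, $\mathcal F$ or $\dim Y$. The last sentence shows that repeated measurements or randomly shifted grids improve on independent inputs by logarithmic factors at most.

The following consequences can be checked by approximation theory.

**Corollary 1.** *In the setting of Theorem 3 the following hold.*

(i) *Let $x_1,\dots,x_k$, with $k\le\ell$, be random points, each with law $\nu$. Suppose that, for a constant $A$ and a random variable $r$,*
$$\|f-g\|_\nu^2\le r^2+\frac Ak\sum_{i=1}^k\|f(x_i)-g(x_i)\|^2\qquad\text{for all }f,g\in\mathcal F .$$
*Then $M_\ell\le C\Lambda_\ell^5\,(\mathbb E r^2+A\sigma^2k/\ell)$.*

(ii) *Suppose that $\log N_{\mathcal F}(r)\asymp r^{-p}$ as $r\to0$, with $p>0$. Suppose also that each set $\{f(x):f\in\mathcal F\}$ has metric entropy at most $Ar^{-q}$ for all $r>0$, where $0<q<2$. Then, for some $c>0$ and all large $\ell$,*
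$$M_\ell\ge c\,(\ell\log^2\ell)^{-2/(2+p-q)}.$$

In (i), the number of points needed for stable recovery takes the place of the dimension. In (ii), the entropy exponent of the values is subtracted from that of the class.

For example, take functions of Hölder smoothness $s>d'/2$ on $[0,1]^{d+d'}$, viewed as maps from $[0,1]^d$ to $L^2([0,1]^{d'})$, with uniform marginal. Then $p=(d+d')/s$ and $q=d'/s$. Part (ii) gives the exponent $2s/(2s+d)$, which smoothing in $x$ attains.

Finally, the dependence on $\log\log N$ in Theorem 1 cannot be removed.

**Theorem 4.** *For every large integer $D$ there is a regression problem satisfying Hypotheses 1 and 2, with $\sigma=2$ and $\log N_{\mathcal F}(r)\le D\lceil r^{-2}\rceil$, such that*
$$S_\ell\le\frac2k+2^{-D^{1/4}}\quad\text{for all integers }k\ge1,\ \ell\ge6k^3,$$
*whereas $M_\ell\ge1/5$ for all $\ell\le\frac12\log_2D$.*

## 5. Proofs

### 5.1. *Preliminary Results*

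We use freely the standard properties of mutual information [**19**]: the chain rule, data processing, concavity in the input law, and Pinsker's inequality. We also use the bound $I(U;W)\le\mathbb E\,\mathcal K(\operatorname{law}(W\mid U),Q)$, which holds for every probability measure $Q$.

**Proposition 1.** *Let $\theta$ be uniform on $m\ge2$ points, and let $I(\theta;U)\le\frac18\log m$. Then every guess of $\theta$ based on $U$ is wrong with probability at least $1/4$.*

*Proof.* If the guess is right with probability $s$, then $I(\theta;U)$ is at least the divergence between the Bernoulli laws with parameters $s$ and $1/m$. For $s\ge3/4$ this divergence is at least $0.13$ when $m=2$, and at least $\frac34\log m-0.57$ when $m\ge3$. Both exceed $\frac18\log m$. $\square$

**Proposition 2.** *Let $u\sim\mu$, and let $y$ satisfy $\mathbb E[y\mid u]=u$ and $\mathbb E[\|y\|^2\mid u]\le s^2$. Then $\overline w(\mu)^2\le2s^2I(u;y)$.*

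*Proof.* Let $\xi$ be a square integrable vector coupled with $G$. Under the product of the marginals, $\exp(\lambda\langle\xi,G\rangle-\lambda^2\|\xi\|^2/2)$ has mean at most one. The Donsker–Varadhan inequality, optimized over $\lambda$, gives as in [**21**]
$$\mathbb E\langle\xi,G\rangle\le\big(2\,I(G;\xi)\,\mathbb E\|\xi\|^2\big)^{1/2}.\tag{3}$$

Given a coupling of $u$ and $G$, generate $y$ from $u$ alone. Then $\mathbb E\langle u,G\rangle=\mathbb E\langle y,G\rangle$ and $I(G;y)\le I(u;y)$. Hence $w(\mu)^2\le2s^2I(u;y)$.

Apply this to each component $\mu_b$ of a decomposition, with the same conditional law of $y$. Concavity of mutual information gives the claim. $\square$

**Proposition 3.** *Write $\operatorname{Var}\mu=\mathbb E\|u-\mathbb Eu\|^2$, and let $d$ be the affine dimension of the support of $\mu$.*

(i) $\frac14\operatorname{Var}\mu\le\overline w(\mu)^2\le d\operatorname{Var}\mu$.

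(ii) $\varepsilon_{n/k}^2\le k\,\varepsilon_n^2$ *for all real $k\ge1$.*

(iii) $\varepsilon_n^2\ge\sigma^2/n$ *if* $n\ge\sigma^2/\operatorname{diam}(\mathcal F)^2$.

*Proof.* (i) The upper bound follows from the Cauchy–Schwarz inequality and the concavity of the variance. For the lower bound, write $\mu$ as the average of $\frac12(\delta_u+\delta_{u'})$ over independent $u,u'\sim\mu$. This two-point law has width $\frac12\|u-u'\|\,\mathbb E|g|\ge\|u-u'\|/\sqrt8$, where $g$ is standard normal.

(ii) Contract $\Pi$ towards one of its points by the factor $k^{-1/2}$. The new set lies in $\mathcal F$, and both its squared separation and $\mathcal W$ are divided by $k$.

(iii) Take two points of $\mathcal F$ at distance $\sigma/\sqrt n$. By (i), $\mathcal W\le\sigma^2/(4n)$, so (1) holds. $\square$

### 5.2. *Upper Rates*

The proof of Theorem 1 follows an auxiliary hypothesis which is allowed to depend on $\rho$. At each round we observe at most $2\ell$ new examples and replace this hypothesis by one that depends on $\rho$ half as much. Convexity guarantees that the replacement costs little more than $S_\ell$.

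*Proof of Theorem 1.* For any algorithm and any $\pi$ we have $I(\rho;f_{\mathbf z})\le I(\rho;\mathbf z)\le\ell I(\pi)$. Rounding $f_{\mathbf z}$ to an arbitrarily fine net gives $S_\ell\le M_\ell$.

To prove (2), fix a net $A$ as in Hypothesis 1 and consider algorithms with values in $A$.

*Step 1. Reduction to a random distribution.* Let $n=2J\ell$. Since $\mathcal P$ is dominated, the randomized algorithms form a weak-\* compact convex subset of $L^\infty(Z^n)^A$. For each $\rho$, the expected excess risk is affine and continuous on this set. By the minimax theorem [**8**], the minimum of the supremum of these functions equals the supremum, over their finite convex combinations, of the minimum.

It therefore suffices to let $\rho$ be random with an arbitrary finitely supported law, and to find an algorithm whose average excess risk obeys (2). Given $\rho$, let $z_1,z_2,\dots$ be independent with law $\rho$.

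We construct deterministic integers $n_j\le2j\ell$ and random elements $V_j\in A$. Put $\mathbf z_j=(z_1,\dots,z_{n_j})$. Each $V_j$ will be generated from $(\rho,\mathbf z_j)$ and independent randomness, and will satisfy
$$r_j:=I(\rho;V_j\mid\mathbf z_j)\le2^{-j}\log N(\varepsilon),\qquad\mathbb E\,\mathcal L_\rho[V_j]\le\varepsilon+j(S_\ell+\varepsilon).\tag{4}$$
Take $n_0=0$, and let $V_0$ minimize $\mathcal E_\rho$ over $A$. Then (4) holds for $j=0$. Assume that it holds for some $j$.

*Step 2. An uninformative example.* Given $(\rho,\mathbf z_j)$, the later examples are independent of $V_j$. By the chain rule and data processing,
$$\sum_{t=n_j}^{n_j+2\ell-1}I(V_j;z_{t+1}\mid z_1,\dots,z_t)=I(V_j;z_{n_j+1},\dots,z_{n_j+2\ell}\mid\mathbf z_j)\le r_j .$$
Let $n_{j+1}$ be an index $t$ whose term is at most $r_j/(2\ell)$, and write $z$ for the example $z_{n_{j+1}+1}$.

*Step 3. A new law on the prior.* Define the random probability measure
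$$\bar\rho=\mathbb E[\rho\mid V_j,\mathbf z_{j+1}].$$
It is a finite convex combination of elements of $\mathcal P$, so it belongs to $\mathcal P$. It is also the conditional law of $z$ given $(V_j,\mathbf z_{j+1})$.

Given $\mathbf z_{j+1}=\mathbf d$, the measure $\bar\rho$ is a function of $V_j$, so it has a finitely supported law $\pi_{\mathbf d}$. Moreover $I(\pi_{\mathbf d})=I(V_j;z\mid\mathbf z_{j+1}=\mathbf d)$. By Step 2,
$$\mathbb E\,I(\pi_{\mathbf z_{j+1}})\le\frac{r_j}{2\ell}.\tag{5}$$

Apply Definition 1 to $\pi_{\mathbf d}$ and round the resulting hypothesis to $A$. Since stochastic matrices on $A$ form a compact set, we obtain one, generating $V_{j+1}$ from $V_j$, such that
$$I(V_j;V_{j+1}\mid\mathbf z_{j+1}=\mathbf d)\le\ell I(\pi_{\mathbf d}),\qquad\mathbb E\big[\mathcal L_{\bar\rho}[V_{j+1}]\mid\mathbf z_{j+1}=\mathbf d\big]\le S_\ell+\varepsilon.\tag{6}$$
Both constraints are continuous in the matrix and measurable in $\mathbf d$, so the matrix can be chosen measurably.

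*Step 4. The induction.* Given $(V_j,\mathbf z_{j+1})$, the variable $V_{j+1}$ is independent of $\rho$. Hence (5) and (6) give
$$r_{j+1}\le I(V_j;V_{j+1}\mid\mathbf z_{j+1})\le r_j/2 .$$
By the same independence, and because the risk is affine in $\rho$,
$$\begin{aligned}\mathbb E\,\mathcal E_\rho[V_{j+1}]=\mathbb E\,\mathcal E_{\bar\rho}[V_{j+1}]&\le\mathbb E\inf_{g\in\mathcal H}\mathcal E_{\bar\rho}[g]+S_\ell+\varepsilon\\&\le\mathbb E\,\mathcal E_{\bar\rho}[V_j]+S_\ell+\varepsilon=\mathbb E\,\mathcal E_\rho[V_j]+S_\ell+\varepsilon .\end{aligned}$$
This proves (4) for $j+1$.

*Step 5. The algorithm.* Let the algorithm draw $\widetilde V$ from the conditional law of $V_J$ given $\mathbf z_J$. The divergence of the law of $(\rho,\mathbf z_J,V_J)$ from that of $(\rho,\mathbf z_J,\widetilde V)$ equals $r_J$. Since $0\le\mathcal L\le B$, Pinsker's inequality gives
$$\mathbb E\,\mathcal L_\rho[\widetilde V]\le\mathbb E\,\mathcal L_\rho[V_J]+B\sqrt{r_J}.$$
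Now (2) follows from (4). $\square$

*Proof of Theorem 2.* Take $\rho_1,\dots,\rho_m$ as in Definition 2, with $8\ell$ in place of $\ell$, and choose one of them uniformly. The training set carries information at most $\frac18\log m$ about the index. An estimate at distance less than $\varepsilon/2$ from the regression function identifies the index. So Proposition 1 gives $M_\ell\ge\varepsilon^2/16$.

For the upper bound we first show that
$$S_{\ell'}\le\varphi_\ell^2+\sigma^2/\ell,\qquad\text{where }\ell'=\lceil2\ell(2+\log(1+\ell))\rceil .\tag{7}$$
Fix $t>\varphi_\ell$ and a law $\pi$ with barycentre $Q$, so that $I(\pi)=\mathbb E\,\mathcal K(\rho,Q)$.

Suppose that $m\ge2$ members of $\mathcal P$ satisfy $\mathcal K(\rho_i,Q)\le\delta$ and have $t$-separated regression functions. Their mean divergence from their own average is at most $\delta$, so Definition 2 forces $\log m<\ell\delta$. Hence the regression functions of all $\rho\in\mathcal P$ with $\mathcal K(\rho,Q)\le\delta$ admit a $t$-net of at most $e^{\ell\delta}$ points.

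Put $j(\rho)=\lfloor2\ell\,\mathcal K(\rho,Q)\rfloor$ and $a=\mathbb E\,j(\rho)\le2\ell I(\pi)$. The class $\{j(\rho)=j\}$ has a $t$-net of at most $\lfloor e^{(j+1)/2}\rfloor\le e^j$ points. Let $V$ be the point of this net nearest to $f_\rho$. A nonnegative integer variable of mean $a$ has entropy at most $a\log(1+1/a)+a$. Thus
$$\mathcal L_\rho[V]\le t^2,\qquad H(V)\le a\big(2+\log(1+1/a)\big).$$

If $a\ge1/\ell$, then $H(V)\le\ell'I(\pi)$. If $a<1/\ell$, then $j(\rho)=0$ except with probability less than $1/\ell$. In that case the single net point of the class $j=0$ is a constant hypothesis with mean excess risk at most $t^2+\sigma^2/\ell$. This proves (7).

Since $\operatorname{diam}\mathcal F\le\sigma$, Hypothesis 1 holds with $B=\sigma^2$ and $N(2\sigma r)\le N_{\mathcal F}(r)$. Apply (2) with $\ell'$ in place of $\ell$, with $\varepsilon=2\sigma^2/\ell$, and with
$$J=\big\lceil\log_2\big(2\ell^2(1+\log N_{\mathcal F}(\sigma/\ell))\big)\big\rceil\le C\Lambda_\ell .$$
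The claim follows because $M_n$ is nonincreasing in $n$. $\square$

*Proof of the upper bound in Theorem 3.* We first round the outputs without bias. Fix a dense sequence in $Y$, and let $q_j(y)$ be its first point within distance $4^{-j-1}\sigma$ of $y$. With probability $2^{-j}$, for $j\ge1$, replace $y$ by
$$y'=q_0(y)+2^j\big(q_j(y)-q_{j-1}(y)\big).$$
Then $y'$ lies in a fixed countable set $Y_0$, and we have $\mathbb E[y'\mid y]=y$ and $\|y'-y\|\le\sigma$.

So it is enough to bound the minimax risk of the prior $\mathcal P'$ with outputs in $Y_0$, regression function in $\mathcal F$, and conditional second moment at most $2\sigma^2$. This prior is convex and dominated.

Let $\rho_1,\dots,\rho_m\in\mathcal P'$ have distinct regression functions, forming a set $\Pi$. Apply Proposition 2 at each $x$ and integrate. This gives
$$\frac1m\sum_i\mathcal K(\rho_i,\bar\rho)\ge\frac{\mathcal W(\Pi)}{4\sigma^2}.$$
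Hence the packing bound of $\mathcal P'$ satisfies $\varphi_k\le\varepsilon_{k/4}$ for every $k$.

Let $k=\lfloor\ell/(C\Lambda_\ell^2)\rfloor$. If $k\ge1$, Theorem 2 and Proposition 3(ii) give
$$M_\ell\le C\Lambda_\ell\big(\varepsilon_{k/4}^2+\sigma^2/k\big)\le C\Lambda_\ell^3\big(\varepsilon_\ell^2+\sigma^2/\ell\big).$$
If $k=0$, the final bound holds because $M_\ell\le\sigma^2$. Proposition 3(iii) absorbs the term $\sigma^2/\ell$. $\square$

### 5.3. *Minimax Lower Rate*

We need noise that nearly attains equality in Proposition 2. We first construct it with the variance controlled on average over $u$, and then for each $u$.

**Proposition 4.** *Let $u\sim\mu$ and $t>0$. There is a random vector $y$ such that*
$$\mathbb E[y\mid u]=u,\qquad I(u;y)\le t,\qquad\mathbb E\|y-u\|^2\le16\,w(\mu)^2/t .$$

*Proof.* We may assume that $\mu$ is not a point mass. Let $G$ be independent of $u$, and put
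$$e(s)=\mathbb E\big\|u-\mathbb E[u\mid su+G]\big\|^2 .$$
This function is nonincreasing, and by [**10**],
$$I(u;su+G)=\int_0^sr\,e(r)\,dr.\tag{8}$$

*Step 1.* We show that
$$\int_0^\infty e(s)\,ds\le2w(\mu).\tag{9}$$
This is a form of the lower half of the majorizing measure theorem. The argument adapts [**24**]; see also [**16**]. Let
$$\psi(s)=\sup\mathbb E\Big[\langle u',G\rangle-\frac s2\|u'-u\|^2\Big],$$
where $u'\sim\mu$ is arbitrarily coupled with $(u,G)$. Then $\psi(0)=w(\mu)$, and the choice $u'=u$ shows that $\psi\ge0$.

The expectation equals $\mathbb E\langle u',su+G\rangle-s\,\mathbb E\|u\|^2$, so it depends only on the joint law of $u'$ and $su+G$. We may therefore assume that $u'$ is generated from $su+G$ alone, and then $\mathbb E\|u'-u\|^2\ge e(s)$. Using the same $u'$ at $r<s$ gives
$$\psi(r)\ge\psi(s)+\tfrac12(s-r)\,e(s).$$
Summing over fine partitions proves (9).

*Step 2.* Let $U_\tau=\tau u+\beta_\tau$, where $\beta$ is an independent Brownian motion in the span of the support of $\mu$. The variable $U_{s^2}$ is sufficient for the path up to time $s^2$, and $(u,U_{s^2}/s)$ has the law of $(u,su+G)$. Put
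$$s_0=\frac t{2w(\mu)},\qquad s_j=2^js_0,\qquad m_j=\mathbb E[u\mid U_{s_j^2}].$$
Then $(m_j)$ is a martingale. By (9), it converges to $u$ geometrically fast in $L^2$.

Let $T\ge0$ be an independent integer with $\mathbb P[T\ge j]=2^{-j}$, and define
$$y=m_0+\sum_{j=1}^T2^j(m_j-m_{j-1}).$$
Averaging over $T$ gives $\mathbb E[y\mid u]=u$. By orthogonality of the increments, monotonicity of $e$, and (9),
$$\mathbb E\|y-u\|^2\le\sum_{j\ge1}2^je(s_{j-1})\le\frac4{s_0}\int_0^\infty e(s)\,ds\le\frac{16\,w(\mu)^2}t .$$

Finally, $y$ is a function of $T$ and of the path up to time $s_T^2$. Since $\mathbb P[s_T\ge r]\le s_0/r$, formulas (8) and (9) give
$$I(u;y)\le\int_0^\infty\mathbb P[s_T\ge r]\,r\,e(r)\,dr\le2s_0w(\mu)=t.\qquad\square$$

**Proposition 5.** *Let $\mu$ be finitely supported in the ball of radius $\sigma/2$, let $u\sim\mu$, and let $L\ge1$ be an integer. There are a random vector $y$, a random message $\zeta$ and a function $\Phi$ such that*
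$$\mathbb E[y\mid u]=u,\qquad\mathbb E[\|y\|^2\mid u]\le\sigma^2,$$
$$\mathbb P[y\ne\Phi(\zeta)]\le2^{-L},\qquad I(u;\zeta)\le CL^2\,\overline w(\mu)^2/\sigma^2 .$$

*Proof.* Let $\bar u$ be the mean of $\mu$.

*Step 1. Splitting the support.* We remove disjoint sets $A_1,A_2,\dots$ from the support. Before round $k$, let $\alpha_k$ be the remaining mass. We stop if $\alpha_k\le2^{-L}$. Otherwise let $\mu_k$ be $\mu$ conditioned on the remaining points, and put
$$a_k^2=w(\mu_k)^2+\mathbb E_{\mu_k}\|u-\bar u\|^2,\qquad t_k=204\,a_k^2/\sigma^2,$$
$$p_k=\min(t_k,1),\qquad\tau_k=\max(t_k,1).$$
Note that $p_k\tau_k=t_k$.

Apply Proposition 4 to $\mu_k$ with $t=\tau_k$. Call its output $y'$, and let $Q_k$ be the law of $y'$ when $u\sim\mu_k$. Let $A_k$ be the set of remaining points $u$ for which
$$\mathcal K(\operatorname{law}(y'\mid u),Q_k)\le6\tau_k,\qquad\mathbb E[\|y'-u\|^2\mid u]\le\frac{96a_k^2}{\tau_k},\qquad\|u-\bar u\|^2\le6a_k^2 .$$
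By Markov's inequality, $\mu(A_k)\ge\alpha_k/2>2^{-L-1}$. In particular there are at most $L$ rounds. By the definition of $\overline w$ and Proposition 3(i),
$$\alpha_ka_k^2\le\overline w(\mu)^2+\operatorname{Var}\mu\le5\,\overline w(\mu)^2.\tag{10}$$

*Step 2. The output.* Let $u\in A_k$. With probability $p_k$, set
$$\zeta=(k,y'),\qquad y=\bar u+(y'-\bar u)/p_k .$$
Otherwise set $\zeta=0$ and $y=\bar u$. (If $p_k=0$, then $u=\bar u$.) These formulas define $\Phi$. We have $\mathbb E[y\mid u]=u$ and, when $p_k>0$,
$$\mathbb E[\|y-u\|^2\mid u]=\frac{\mathbb E[\|y'-u\|^2\mid u]}{p_k}+\Big(\frac1{p_k}-1\Big)\|u-\bar u\|^2\le\frac{102\,a_k^2}{t_k}=\frac{\sigma^2}2 .$$
The points in none of the sets $A_k$ have total mass at most $2^{-L}$. For them, set $\zeta=0$ and $y=u$. In all cases $\mathbb E[\|y\|^2\mid u]\le\sigma^2$.

*Step 3. The information.* Let $\bar p=\sum_k\mu(A_k)p_k$, and use the reference law
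$$Q=\frac1{1+\bar p}\Big(\delta_0+\sum_k\mu(A_k)\,p_k\,\delta_k\otimes Q_k\Big).$$
For $u\in A_k$,
$$\mathcal K(\operatorname{law}(\zeta\mid u),Q)\le\log(1+\bar p)+p_k\log\frac1{\mu(A_k)}+6p_k\tau_k\le\bar p+(L+7)\,t_k .$$
For the other points the divergence is at most $\bar p$. Hence $I(u;\zeta)\le(L+8)\sum_k\alpha_kt_k$, and (10) concludes the proof. $\square$

*Proof of the lower bound in Theorem 3.* Let $L=\lceil\log_2(8\ell)\rceil$ and $n=8CL^2\ell$, where $C\ge1$ is the constant of Proposition 5. Let $\Pi$ be $\varepsilon$-separated and satisfy (1).

Apply Proposition 5 to each $\Pi_x$. The construction is a Borel function of $(f(x))_{f\in\Pi}$. So it defines, for each $f\in\Pi$, a distribution $\rho_f\in\mathcal P_\sigma(\mathcal F)$ with regression function $f$.

Choose $f$ uniformly from $\Pi$. Draw the inputs independently of $f$, with any joint law whose marginals are $\nu$. Generate the pairs $(y_i,\zeta_i)$ conditionally independently. Then
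$$I\big(f;(x_i,\zeta_i)_{i\le\ell}\big)\le\ell\,CL^2\,\frac{\mathcal W(\Pi)}{\sigma^2}\le\frac18\log|\Pi| .$$

Outside an event of probability at most $\ell2^{-L}\le1/8$, the training set equals a fixed function of $(x_i,\zeta_i)_{i\le\ell}$. By Proposition 1, every guess of $f$ from the training set is therefore wrong with probability at least $1/8$. Thus every estimator satisfies
$$\mathbb E\|f_{\mathbf z}-f\|_\nu^2\ge\varepsilon^2/32.\tag{11}$$
Take the supremum over $\Pi$. By Proposition 3(ii), $\varepsilon_n^2\ge\varepsilon_\ell^2/(8CL^2)$, and the claim follows. $\square$

*Proof of Corollary 1.* (i) In the preceding proof, use the design that repeats each of the $k$ points at least $\lfloor\ell/k\rfloor$ times. Average the outputs at each point, and fit these averages by least squares over $\Pi$. The fitted function $\hat f$ satisfies
$$\mathbb E\,\frac1k\sum_i\|\hat f(x_i)-f(x_i)\|^2\le\frac{4\sigma^2}{\lfloor\ell/k\rfloor}\le\frac{8\sigma^2k}\ell .$$
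So (11) gives $\varepsilon_\ell^2\le C\log^2\ell\,(\mathbb Er^2+A\sigma^2k/\ell)$. Now apply the upper bound of Theorem 3.

(ii) Here constants may depend on the parameters in the assumptions. Let $\mu$ be finitely supported on $\{f(x):f\in\mathcal F\}$, with variance $v>0$. Let $u_j$ be the point nearest to $u$ in a minimal net of radius $2^{-j}\sqrt v$.

Apply (3) to $u_0-\mathbb Eu$ and to each $u_j-u_{j-1}$, bounding information by entropy. This gives
$$w(\mu)\lesssim\sum_{j\ge0}\big(2^{-j}\sqrt v\big)^{1-q/2}\lesssim v^{1/2-q/4}.$$
By concavity, $\overline w(\mu)^2\lesssim v^{1-q/2}$.

Take a maximal $\varepsilon$-separated subset of $\mathcal F$, and cover $\mathcal F$ by balls of radius $K\varepsilon$, where $K$ is a large constant. For small $\varepsilon$, one ball contains an $\varepsilon$-separated set $\Pi$ with $\log|\Pi|\gtrsim\varepsilon^{-p}$. Jensen's inequality gives $\mathcal W(\Pi)\lesssim\varepsilon^{2-q}$. So (1) holds when $\varepsilon$ is a small multiple of $n^{-1/(2+p-q)}$, and (11) applies. $\square$

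### 5.4. *The Doubly Logarithmic Factor*

*Proof of Theorem 4.* Let $\Delta=\lceil D^{1/4}\rceil$. A greedy choice gives a set $\mathcal C\subset\{0,1\}^D$ with Hamming distances at least $\Delta$ and $|\mathcal C|\ge2^D(D+1)^{-\Delta}$.

The input $x$ is a uniformly random subset of $\{1,\dots,D\}$. The space $Y$ has an orthonormal basis $(e_{x,a})$ indexed by the subsets $x$ and the strings $a\in\{0,1\}^x$. For $s\in\mathcal C$, put $f_s(x)=e_{x,s_x}$, where $s_x$ is the restriction of $s$ to $x$.

Let $\mathcal F$ be the convex hull of the functions $f_s$, and $\mathcal P$ the convex hull of the laws of $(x,f_s(x))$. We have
$$\|f_s\|_\nu=1,\qquad0\le\langle f_s,f_{s'}\rangle_\nu\le2^{-\Delta}\quad(s\ne s').\tag{12}$$
By Maurey's sampling argument, the averages of $\lceil r^{-2}\rceil$ functions $f_s$ form an $r$-net of $\mathcal F$. This gives the entropy bound.

*Step 1. The minimax risk.* Choose $s$ uniformly from $\mathcal C$, and let $\ell\le\frac12\log_2D$. With probability tending to one as $D\to\infty$, at least $\sqrt D/2$ coordinates belong to none of the inputs.

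Given such inputs, the outputs take at most $2^{D-\sqrt D/2}$ values. So $s$ can be guessed with probability at most $2^{-\sqrt D/2}(D+1)^\Delta$, which tends to zero. The functions $f_s$ are $1$-separated, so $M_\ell\ge1/5$ for large $D$.

*Step 2. The information bound.* Fix $\pi$, with barycentre $Q$. Note that $f_\rho(x)$ is the vector of conditional probabilities of $y$ given $x$. If $I(\pi)\le1/k$, Pinsker's inequality shows that the constant hypothesis $f_Q$ has mean excess risk at most $2/k$.

Assume now that $I(\pi)>1/k$. Represent each $\rho$ by mixture weights $(m_s)_{s\in\mathcal C}$. Form a list $(s^1,\dots,s^k)$ in which each $s$ appears $\lfloor km_s\rfloor$ times, and fill the remaining entries with blanks.

Let $V$ be the projection onto $\mathcal F$ of $k^{-1}\sum_s\lfloor km_s\rfloor f_s$. The discarded weights are each at most $1/k$ and have sum at most one. So (12) gives $\mathcal L_\rho[V]\le1/k+2^{-\Delta}$.

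Let $E_i$ be the event that $s^i$ is not blank. On $E_i$, the output equals $f_{s^i}(x)$ with conditional probability at least $1/k$. Therefore
$$\mathcal K\big(\rho(\cdot\mid x),Q(\cdot\mid x)\big)\ge\frac1k\log\frac1{Q(f_{s^i}(x)\mid x)}-\log2 .$$
Averaging, and bounding cross-entropy below by entropy, we obtain
$$I(\pi)+\log2\ge\frac{\mathbb P[E_i]}k\,H(s^i_x\mid x,E_i)\ge\frac{\mathbb P[E_i]}{2k}\,H(s^i\mid E_i).$$
The last step is Shearer's inequality, since each coordinate lies in $x$ with probability $1/2$.

It follows that $H(s^i)\le\log2+2k(I(\pi)+\log2)$. Hence
$$H(V)\le3k^2\big(I(\pi)+1\big)\le6k^3I(\pi),$$
and $V$ is admissible in Definition 1 whenever $\ell\ge6k^3$. $\square$

## 6. Conclusion

Over a convex prior, the optimal rate is fixed by the information carried by a single example, up to logarithmic factors when the entropy is polynomial. For regression with Hilbert-valued outputs of bounded second moment, this information is a Gaussian width. The resulting equation (1) extends the entropy approach to infinite-dimensional outputs and arbitrary compact convex classes.

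The results have several limits. We do not know the best powers of the logarithms, although Theorem 4 shows that a doubly logarithmic loss must occur in Theorem 1. The optimal algorithm comes from a minimax argument and is not computationally efficient. In Theorems 2 and 3 it may depend on the marginal, because well-specified priors with unknown marginal are in general not convex. Finally, for noise with exponential moments Theorem 2 characterizes the rate, but we have no formula for it as explicit as (1).
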